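\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theor}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remar}{Remark}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\Kb}{\overline{K^{+}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\eps}{\varepsilon}

\title{Band Control of Mutual Reinsurance with Delayed Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a mutual insurer that controls a diffusion reserve through reinsurance, refunds and calls on its members. Refunds and calls both carry positive fixed costs. Liu, Taksar and Yuan proved that a band policy is optimal when reinsurance is proportional at the original premium and calls are paid instantly. We extend their theorem to calls that take an arbitrary fixed time $\Delta$ to collect, and to reinsurance schemes whose drift is concave in the retained variance and at most a constant multiple of the retained volatility. The amount of a call is set at the end of the collection period, during which reinsurance may be adjusted but no other intervention is allowed. If the fixed cost of a call is below a threshold, a band policy $(a,A,B,b)$ is optimal. Otherwise it is optimal to make refunds only.

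If all risk can be ceded without running a loss, the threshold does not depend on $\Delta$, and forbidding ruin costs nothing. In every other case the threshold vanishes for large $\Delta$. When instantaneous calls are strictly profitable, we also find the exact first-order loss caused by a short delay. It has order $\Delta$ if all risk can be ceded, and order $\sqrt{\Delta\log(1/\Delta)}$ if not.
\end{abstract}

\section{Introduction}

A mutual insurer can move its reserve in both directions. It refunds surplus to its members, and it calls on them when funds are short. Liu, Taksar and Yuan \cite{LTY} combined these two impulse controls, with fixed costs $K^-$ and $K^+$, with dynamic proportional reinsurance in a diffusion model. Their main theorem gives a threshold $\Kb$ with the following property. For $K^+\le\Kb$ a band policy $(0,A,B,b)$ is optimal: the reserve is raised from $0$ to $A$ and lowered from $b$ to $B$. For $K^+>\Kb$ only refunds are made. The conclusion that a call should wait until the reserve is exhausted depends on the money arriving at once. If collection takes time, the insurer has to decide how early to call and how much risk to keep while it waits.

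Instantaneous financing is well understood in diffusion models. Cadenillas \emph{et al.} \cite{CCTZ} solved the problem with reinsurance and dividends only. Paulsen \cite{Paulsen} treated fixed costs in both directions without reinsurance. Costly reinsurance and liquidation values have since been included (e.g., Peng \emph{et al.} \cite{PCG}, Yao \emph{et al.} \cite{YYW14,YYW16}).

Delayed financing was studied by Peura and Keppo \cite{PK} in a model of bank capital, and we adopt their timing conventions. Conlon and Min \cite{CM} showed that the solution proposed in \cite{PK} exists for all parameter values, and Jin and Yin \cite{JY} considered an insurance version. These are the closest results with delay. They concern reserves without reinsurance and dividends of barrier type, so the value of a pending injection is given by a linear problem. Bayraktar and Egami \cite{BE} optimized threshold policies when the dividends are delayed. The general theory of delayed impulse control (e.g., Bruder and Pham \cite{BP}, Hamad\`ene and Hdhiri \cite{HH}) characterizes value functions and gives existence of optimal controls, but does not give a band structure.

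In this paper we prove the band theorem for every collection period $\Delta\ge0$, all fixed costs $K^\pm>0$, and every reinsurance scheme satisfying assumption \eqref{H} below. There is a threshold $\Kb(\Delta)$. If $K^+<\Kb(\Delta)$, it is optimal to announce a call when the reserve is at or below $a$, to top the reserve up to $A$ at the end of the collection period, and to refund down to $B$ when the reserve is at or above $b$. Otherwise no call is needed (Theorem \ref{main}). The theorem of \cite{LTY} is the case of $\Delta=0$ and a drift proportional to the retention. To our knowledge, band optimality has not been proved before with both a positive delay and dynamic reinsurance.

We also determine how reinsurance changes the effect of the delay. If all risk can be ceded without a loss, as in \cite{LTY}, then $\Kb(\Delta)$ is constant, and the optimal policy can be chosen to avoid ruin. The latter fact answers, for every $\Delta$, the question left open in \cite[Section 5]{LTY}. For all other schemes, $\Kb(\Delta)=0$ when $\Delta$ is large (Theorem \ref{nocall}). For $K^+<\Kb(0)$, Theorem \ref{short} gives the loss caused by a short delay, with its exact constant.

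With reinsurance, the value of a pending call is the value of a finite-horizon control problem that may be degenerate, and we have no formula for it. We show instead that any stationary solution of the Hamilton--Jacobi--Bellman (HJB) equation that dominates the candidate value function touches the value of a call on an interval, if at all. The proof adapts Sturm's principle on sign changes for parabolic equations (see Matano \cite{Matano}). The use of translates of one stationary solution comes from \cite{LTY}. Taking lower envelopes of such solutions is in the spirit of Dayanik and Karatzas \cite{DK}, and iterating on the number of interventions is a standard device of impulse control.

Section 2 describes the model and its quasi-variational inequalities (QVI). Section 3 solves them and studies the threshold. Section 4 proves optimality and computes the cost of a short delay. Section 5 concludes.

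\section{The Model}

\subsection{Admissible Controls}

The insurer chooses a retention $u\in[u_0,1]$, where $0\le u_0\le1$. The reserve then has volatility $\sigma u$, with $\sigma>0$, and drift $\mu(u)$. Throughout the paper $\mu$ is continuous and, for some constant $L$,
\begin{equation}
\bar\mu:=\max_u\mu(u)>0,\qquad \mu(u)\le Lu,\qquad s\mapsto\mu(\sqrt s)\ \text{ is concave on }[u_0^2,1].\tag{H}\label{H}
\end{equation}
We say that \emph{cession is free} if $u_0=0$ and $\mu(0)=0$.

The model of \cite{LTY} has $\mu(u)=\bar\mu u$ on $[0,1]$. Assumption \eqref{H} also covers the expected value principle, $\mu(u)=\mu_1u-\mu_2$ with $\mu_1>\mu_2\ge0$, the variance principle, $\mu(u)=\mu_1-\mu_2(1-u)^2$ with $\mu_2\ge\mu_1>0$, and the absence of reinsurance, $u_0=1$. It covers excess-of-loss treaties as well. There a limit $l$ on a claim $Y$ gives variance $E(Y\wedge l)^2$ and drift $\mu_1E(Y\wedge l)-\mu_2$, with $\mu_1EY>\mu_2\ge0$, and the slope of drift against variance is $\mu_1/(2l)$.

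We use the weak formulation, so the filtered probability space and its Brownian motion $W$ are part of the control. A control $U$ consists of a predictable retention process $u(t)$ and a sequence of interventions. The $i$th intervention is announced at a stopping time $\theta_i\le\infty$, at which it is declared to be a refund or a call.
\begin{itemize}
\item A refund is settled at $\tau_i=\theta_i$. Its size is $\xi_i\le0$, and $|\xi_i|$ may not exceed the reserve.
\item A call is settled at $\tau_i=\theta_i+\Delta$. Its size is $\xi_i\ge0$.
\end{itemize}
In both cases $\xi_i$ is $\mathcal F_{\tau_i}$-measurable. We require $\theta_{i+1}\ge\tau_i$ and $\theta_i\to\infty$. Thus the amount of a call is set at the end of the collection period, and only the retention can be changed during that period. The reserve and the ruin time are
\[
X_t=x+\int_0^t\mu(u(s))\,ds+\int_0^t\sigma u(s)\,dW_s+\sum_{\tau_i\le t}\xi_i,
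\qquad \tau=\inf\{t:X_t<0\}.
\]
Let $r>0$ be the discount rate. Any quantity discounted from time $\infty$ is zero. The control is \emph{admissible} if
\begin{equation}
E\sum_{\tau_i\le\tau}e^{-r\tau_i}(1+|\xi_i|)<\infty.\label{adm}
\end{equation}
A reserve process without interventions is called a \emph{free path}.

\subsection{Costs and the Value Function}

Fix $K^\pm>0$ and $0<c^-\le c^+$. The members gain $g_i=c^-|\xi_i|-K^-$ from a refund and $g_i=-c^+\xi_i-K^+$ from a call. The fixed cost of a call is due even if $\xi_i=0$. Put
\[
J(x;U)=E_x\sum_{\tau_i\le\tau}e^{-r\tau_i}g_i,\qquad V_\Delta(x)=\sup_{U\text{ admissible}}J(x;U).
\]
The cost minimized in \cite{LTY} is $-J$. We change the sign so that value functions are nonnegative and increasing.

\subsection{The Quasi-Variational Inequalities}

For a function $f$ on $[0,\infty)$, let $\cL^uf=\frac12\sigma^2u^2f''+\mu(u)f'$ and
\begin{align*}
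\cG f(x)&=\sup_{\xi\ge0}\,[f(x+\xi)-c^+\xi]-K^+,\\
\cM f(x)&=\sup E_x\big[e^{-r\Delta}\cG f(X_\Delta);\ \Delta\le\tau\big],\\
\Gamma(f)&=\sup_{0\le z\le x}\,[f(z)-f(x)+c^-(x-z)].
\end{align*}
The supremum in $\cM$ is over free paths. Thus $\cG f$ is the value of a call at settlement and $\cM f$ is its value at announcement. The inequality $\Gamma(f)\le K^-$ says that no refund improves on $f$.

A Borel function $F\ge0$ is \emph{excessive} if $E_x[e^{-r\rho}F(X_\rho);\rho\le\tau]\le F(x)$ for every $x\ge0$, every free path and every stopping time $\rho$. This is the integrated form of $\max_u\cL^uF\le rF$.

\begin{defin}
A \emph{majorant} of a function $h$ is an excessive function $F$ with $F\ge h$ and $\Gamma(F)\le K^-$. A function $V$ \emph{solves the QVI} if it is a majorant of $\cM V$ and, at each $x>0$, one of the following holds: $V=\cM V$; $\max_u\cL^uV=rV$; or $V(x)=V(z)+c^-(x-z)-K^-$ for some $z\in[0,x]$.
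\end{defin}

A Borel infimum of excessive functions is excessive, and the bound $\Gamma\le K^-$ also passes to infima. Both properties survive the addition of a positive constant.

We use It\^o's formula in the following form. Let $F\ge0$ be continuous on $[0,\infty)$, with $F'$ locally Lipschitz on $(0,\infty)$. If $\max_u\cL^uF\le rF$ a.e., then $F$ is excessive. If $\max_u\cL^uF\le k$ a.e.\ for a constant $k\ge0$, then every free path satisfies
\begin{equation}
E_xF(X_{\Delta\wedge\tau})\le F(x)+k\Delta.\label{ito}
\end{equation}
Indeed, the coefficients do not depend on $x$, so smooth averages of $F(\cdot+z)$ over $z\in(\eps,2\eps)$ satisfy the same differential inequalities. Apply It\^o's formula to these averages and use Fatou's lemma.

\section{Solution of the QVI}

\subsection{The HJB Equation between Interventions}

Put $\bar y=\bar\mu/r$ and, for $y>0$,
\begin{equation}
R(y)=\max_{u\in[u_0,1],\ u>0}\frac{2(\mu(u)-ry)}{\sigma^2u^2}.\label{R}
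\end{equation}
By \eqref{H}, the maximum is attained and $yR(y)\le L^2/(2r\sigma^2)$. The function $R$ is convex, decreases strictly to $-\infty$, and has the sign of $\bar y-y$. Hence $1+yR(y)$ is locally Lipschitz and has a single zero $y_\infty>\bar y$. The relation
\[
x=\int_0^{y(x)}\frac{d\eta}{1+\eta R(\eta)}
\]
therefore defines an increasing bijection $y:(0,\infty)\to(0,y_\infty)$, with $y(x)=O(x)$ at zero.

Let $\psi$ be a positive solution of $\psi'=\psi/y$. Then $\psi(0):=\psi(0+)=0$ and $\psi''=-R(y)\psi'$. Consequently $\cL^u\psi-r\psi=\psi'\,[\mu(u)-ry-\frac12\sigma^2u^2R(y)]$, and
\begin{equation}
\max_u\cL^u\psi=r\psi\quad\text{on }(0,\infty).\label{HJB}
\end{equation}
The function $\log\psi$ is strictly concave, $\psi'\ge\psi/y_\infty$, and $\psi$ grows exponentially. If $\bar x$ is defined by $y(\bar x)=\bar y$, then $\psi''<0$ on $(0,\bar x)$ and $\psi''>0$ on $(\bar x,\infty)$.

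We call $\phi=C\psi(\cdot+S)$, with $C>0$ and $S\ge0$, a \emph{profile}. Every profile solves \eqref{HJB}. Let $u^*(z)$ be a Borel maximizer in \eqref{R} for $y=y(z)$. By \eqref{H}, $u^*$ is bounded away from zero on each half-line $[z_0,\infty)$ with $z_0>0$. So the feedback $u(t)=u^*(X_t+S)$ has a weak solution until $X$ reaches $-S$ (see \cite[Section 5.5]{KS}). Along it, $e^{-rt}\phi(X_t)$ is a local martingale.

For a profile $\phi$, define
\[
b_\phi=\min\{x\ge0:\ x+S\ge\bar x,\ \phi'(x)\ge c^-\}.
\]
Let $\hat\phi$ equal $\phi$ on $[0,b_\phi]$ and follow the tangent line after $b_\phi$. Then $\hat\phi\le\phi$ and
\begin{equation}
r\phi(b_\phi)\ge\bar\mu\,\phi'(b_\phi)\ge\bar\mu c^-.\label{top}
\end{equation}
By \eqref{HJB} and \eqref{top}, both $\phi$ and $\hat\phi$ are excessive.

\subsubsection{The auxiliary problem without calls}

As in \cite{CCTZ,LTY}, we fix the scale of $\psi$ by an area condition. The integral $I(C)=\int_0^\infty(c^--C\psi')^+dx$ is continuous in $C$, falls from $\infty$ to $0$, and is strictly decreasing while positive. Normalize $\psi$ so that $I(1)=K^-$. Then $\{\psi'<c^-\}=(\bar B,\bar b)$, where $0\le\bar B<\bar x<\bar b=b_\psi$. Put $v=\hat\psi$. We have $\Gamma(\psi)=\Gamma(v)=K^-$ and
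\[
v(x)=v(\bar B)+c^-(x-\bar B)-K^-,\qquad x\ge\bar b.
\]

\begin{prop}\label{comp}
Let $a,B\in[0,b)$. Suppose that $F$ equals a profile on $[a,b]$ and that $F(x)=F(B)+c^-(x-B)-K^-$ for $x\ge b$. Let $H$ be excessive with $\Gamma(H)\le K^-$. Suppose that $H\ge F$ at $a$, and also at $B$ if $B<a$. Then $H\ge F$ on $[a,\infty)$.
\end{prop}

\begin{proof}
Put $d=F-H$. Since $\Gamma(H)\le K^-$, we have $d\le d(B)$ on $[b,\infty)$. From $x\in(a,b)$, run the feedback of the profile until the exit time $\rho$ from $(a,b)$. This gives
\[
d(x)\le E_x[e^{-r\rho}d(X_\rho)]\le d(B)^+E_xe^{-r\rho}.
\]
If $B>a$, the choice $x=B$ yields $d(B)\le0$. If $B\le a$, this inequality is assumed. Hence $d\le0$ on $[a,\infty)$.
\end{proof}

Taking $F=v$ and $a=0$ shows that $v$ lies below every majorant of any function.

\subsection{The Value Function for the Problem with Calls}

The function $v(x)-c^+x$ increases strictly up to a point $\bar A\in[0,\bar B]$ and is nonincreasing afterwards. Write $\cM_K$ for $\cM$ with $K^+$ replaced by $K$, and define
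\begin{equation}
\Kb(\Delta)=\inf\{K\ge0:\ \cM_Kv\le v\}.\label{thr}
\end{equation}
Since $\cM_Kv$ is nonincreasing and continuous in $K$, we have $\cM v\le v$ exactly when $K^+\ge\Kb(\Delta)$. For $\Delta=0$ we get
\[
\Kb(0)=v(\bar A)-c^+\bar A=\int_0^{\bar A}(v'-c^+)\,dx,
\]
which in the model of \cite{LTY} is their threshold. Because $v$ is excessive, $\Kb(\Delta)\le\Kb(0)$.

\subsubsection{The case $K^+<\Kb(\Delta)$}

\begin{theor}\label{qvi}
Let $K^+<\Kb(\Delta)$. Then the QVI have a continuous nondecreasing solution $V\ge v$ of the form
\begin{equation}
V(x)=\begin{cases}
\cM V(x),&0\le x\le a,\\
C\psi(x+S),&a\le x\le b,\\
V(B)+c^-(x-B)-K^-,&x\ge b,
\end{cases}\label{band}
\end{equation}
with
\begin{equation}
\cG V(x)=V(x\vee A)-c^+(A-x)^+-K^+.\label{target}
\end{equation}
Here $C,S>0$, $0\le a<b$ and $0<A\le B<b$.
\end{theor}

For $\Delta=0$ the argument of \cite{LTY} applies. Choose $S_0\in(0,\bar A)$ with
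\begin{equation}
\int_{S_0}^{\bar A}(v'-c^+)\,dx=K^+.\label{S0}
\end{equation}
Then $V=v(\cdot+S_0)$ satisfies $\cG V\le V$, with equality at zero. So the theorem holds with $C=1$, $a=0$ and $(A,B,b)=(\bar A-S_0,\bar B-S_0,\bar b-S_0)$.

For the rest of the proof let $\Delta>0$. Let $\cK$ be the class of continuous nondecreasing functions $f\ge v$ such that
\begin{equation}
f(z)\le\max\{f(x),c^-\bar y\}+c^-(z-x),\qquad 0\le x\le z.\label{class}
\end{equation}
This class is closed under uniform limits. For a nondecreasing $f$, condition \eqref{class} holds as soon as there is $B\ge0$ such that
\begin{equation}
f(x)-c^-x\text{ is nonincreasing on }[B,\infty),\quad\text{and}\quad B=0\text{ or }f(B)\le c^-\bar y.\label{suff}
\end{equation}
In particular $v\in\cK$, because $v(\bar B)=c^-y(\bar B)$ when $\bar B>0$.

In the next four propositions,
\[
f\in\cK,\qquad G=\cG f,\qquad h=\cM f.
\]
The function $G$ is nondecreasing and $c^+$-Lipschitz, and $G(0)\ge\Kb(0)-K^+>0$.

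We need two known facts. By \eqref{H}, the set
\[
\Theta=\{(m,\sigma^2u^2):\ u_0\le u\le1,\ \min\mu\le m\le\mu(u)\}
\]
is compact and convex. Let $\fP$ be the set of laws of continuous semimartingales $Z$, with $Z_0=0$, whose drift and variance rates lie in $\Theta$. It contains the law of $X-x$ for every free path. First, $\fP$ is weakly compact, since $\Theta$ is compact and convex \cite{LN}. Second, dynamic programming holds over $\fP$: the supremum of the expectation of a Borel functional is unchanged if the functional is replaced by its optimal continuation value at a finite stopping time \cite[Theorem 2.1]{NN}.

\begin{prop}\label{exist}
The function $h$ is nonnegative, nondecreasing, right-continuous and of at most linear growth. The supremum defining $h(x)$ is attained by a free path whose law can be chosen Borel in $x$. If $G\le F-K^+$ for an excessive $F$, then $h(x)<F(x)$ wherever $F(x)>0$.
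\end{prop}

\begin{proof}
The functional $G(x+Z_\Delta)1\{x+\min_{t\le\Delta}Z_t\ge0\}$ is nonnegative, nondecreasing and upper semicontinuous in $(x,Z)$. It has linear growth in $x+Z_\Delta$. Under a law in $\fP$, the martingale part of $Z$ can be written as $\int\sigma u\,dW$ on an extended space. Raising the drift to $\mu(u)$ gives a free path and does not lower the functional. Hence the supremum defining $h$ may be taken over $\fP$.

The second moments of $Z_\Delta$ are bounded on $\fP$, so the expectation is jointly upper semicontinuous in $x$ and the law. Compactness gives a Borel choice of maximizer and the upper semicontinuity of $h$. A nondecreasing upper semicontinuous function is right-continuous.

For the last claim, a maximizer gives $h(x)\le F(x)-K^+e^{-r\Delta}P(\Delta\le\tau)$. If this probability is zero, then $h(x)=0$.
\end{proof}

The next proposition will exclude calls in the refund region.

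\begin{prop}\label{high}
If a profile $\phi$ satisfies $\phi\ge f$, then $f\le\hat\phi$ everywhere, and $h<\hat\phi$ on $[b_\phi,\infty)$.
\end{prop}

\begin{proof}
Write $b=b_\phi$ and $\Phi(x)=\phi(b)+\int_b^x\min\{\phi'(z),c^-\}\,dz$. On $[0,b]$ we have $\Phi\ge\phi\ge f$. On $[b,\infty)$, \eqref{top} and \eqref{class} give $f\le\Phi\le\hat\phi$. This proves the first claim. Since $\Phi\ge f$ and $\Phi'\le c^+$, we also have $G\le\Phi$.

The set $\{\phi'<c^-\}$ lies to the left of $b$, and on it $\cL^u\Phi=\cL^u\phi\le r\phi(b)$. Almost everywhere else, $\cL^u\Phi\le\bar\mu c^-\le r\phi(b)$. For $x\ge b$, \eqref{ito} now gives
\[
h(x)\le e^{-r\Delta}\big(\Phi(x)+r\Delta\phi(b)\big)\le e^{-r\Delta}(1+r\Delta)\Phi(x)<\hat\phi(x).\qedhere
\]
\end{proof}

The following proposition is the main step. It requires no differentiability of $h$.

\begin{prop}\label{interval}
If a profile $\phi=C\psi(\cdot+S)$ satisfies $\phi\ge f$, then $\{x\ge0:h(x)\ge\phi(x)\}$ is an interval, possibly empty.
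\end{prop}

\begin{proof}
We show that $\max\{e^{r\Delta}(h-\phi),-K^+\}$ is quasi-concave on $[0,\infty)$. Quasi-concavity passes to pointwise limits, and increasing $S$ preserves $\phi\ge f$. We may therefore assume $S>0$.

$1^\circ$. \emph{The function $\max\{G-\phi,-K^+\}$ is nonincreasing.} If $\phi'(b_\phi)>c^+$, then $b_\phi$ is the minimum point of $\phi'$, so $G-\phi$ decreases. Otherwise there is $\alpha\ge0$ with $\phi'\ge c^+$ on $(0,\alpha)$ and $\hat\phi'\le c^+$ on $(\alpha,\infty)$. Then $G-\phi$ is nonincreasing on $[0,\alpha]$. On $[\alpha,\infty)$, the bound $f\le\hat\phi$ gives $G\le\hat\phi-K^+\le\phi-K^+$.

$2^\circ$. \emph{A continuous approximation.} Let $0<\eps<S$. Extend $G$ linearly on $[-\eps,0]$ to a function $G_\eps$ with $G_\eps(-\eps)=0$. Since $G(0)>0$, we can take $\eps$ so small that $G_\eps-\phi$ increases on $[-\eps,0]$. Let $X=x+Z$, and let $T$ be its first visit to $-\eps$. On $Q=[0,\Delta]\times[-\eps,\infty)$, set
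\[
N(t,x)=\sup_{\fP}E\,G_\eps(X_{(\Delta-t)\wedge T}),\qquad D(t,x)=N(t,x)-e^{r(\Delta-t)}\phi(x).
\]
As $0\le G_\eps(z)\le G(z+\eps)$, we have
\begin{equation}
e^{r\Delta}h(x)\le N(0,x)\le e^{r\Delta}h(x+\eps),\qquad x\ge0.\label{sand}
\end{equation}

Let $\lambda$ be a Lipschitz constant of $G_\eps$. Since $\Theta$ is bounded, $N$ is $\frac12$-H\"older in $t$, uniformly in $x$. Now compare the starting points $x$ and $x+\eta$, using the same $Z$. If the lower path is not stopped, the payoffs differ by at most $\lambda\eta$. If it is stopped, it pays zero, and the upper path is then at $-\eps+\eta$. Since $G_\eps\le\lambda\psi(\cdot+\eps)/\psi'(\bar x)$, the conditional expected payoff of the upper path is at most $\lambda e^{r\Delta}\psi(\eta)/\psi'(\bar x)$. Here and below we use that discounted profiles are supermartingales under all laws in $\fP$, because profiles are increasing and solve \eqref{HJB}. Thus $N$ and $D$ are continuous on $Q$.

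Let $\Sigma$ consist of the side $\{x=-\eps\}$ of $Q$ followed by the side $\{t=\Delta\}$. We order $\Sigma$ by $t+x$. On the first side, $D=-e^{r(\Delta-t)}\phi(-\eps)$ increases. On the second, $D=G_\eps-\phi$ increases up to $x=0$. Together with $1^\circ$, this shows that
\begin{equation}
\Sigma\cap\{D>\kappa\}\text{ is an interval of }\Sigma\text{ for every }\kappa>-K^+.\label{bdry}
\end{equation}

$3^\circ$. \emph{Curves to the boundary.} By a curve from $x$ we mean the graph of a continuous function of $t$, started at $(0,x)$ and ended at its first point in $\Sigma$. We claim that if $D(0,x)>\kappa$, then some curve from $x$ lies entirely in $\{D>\kappa\}$. If not, every path reaches the closed set $\{D\le\kappa\}$ at a first time $\rho\le T\wedge\Delta$. Dynamic programming then gives
\[
N(0,x)=\sup_{\fP}E\,N(\rho,X_\rho)\le\kappa+\sup_{\fP}E\big[e^{r(\Delta-\rho)}\phi(X_\rho)\big]\le\kappa+e^{r\Delta}\phi(x),
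\]
a contradiction.

Similarly, if $D(0,x)<\kappa$, then some curve from $x$ lies in $\{D<\kappa\}$. If not, let $\rho\le T\wedge\Delta$ be the first entrance into $\{D\ge\kappa\}$, and use the feedback of $\phi$. Under it $e^{-rt}\phi(X_t)$, stopped at $\rho$, is a martingale, because $\phi$ grows at most exponentially. Hence $N(0,x)\ge E\,N(\rho,X_\rho)\ge\kappa+e^{r\Delta}\phi(x)$, again a contradiction.

$4^\circ$. Suppose that $\max\{D(0,\cdot),-K^+\}$ is not quasi-concave on $[0,\infty)$. Then there are $x_1<x_2<x_3$ and $\kappa>-K^+$ with
\[
D(0,x_2)<\kappa<\min\{D(0,x_1),D(0,x_3)\}.
\]
Take curves from $x_1$ and $x_3$ in $\{D>\kappa\}$ and a curve from $x_2$ in $\{D<\kappa\}$. The middle curve meets neither of the others. Of two disjoint curves, the one that starts lower stays lower while both exist, so its endpoint comes first in $\Sigma$. The middle endpoint therefore lies between the other two, contrary to \eqref{bdry}.

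Finally let $\eps\downarrow0$, using \eqref{sand} and the right-continuity of $h$.
\end{proof}

\begin{prop}\label{step}
Suppose that $f$ lies below every majorant of $h$. Then $h$ has a least majorant $\hat F$, and $\hat F\in\cK$. There are $C,S>0$ and $a,B\in[0,b)$ such that $\hat F$ has the form \eqref{band}, with $h$ in the first line. Moreover, $\hat F$ is strictly concave on $[0,B]$, and $\hat F(x)-c^-x$ is nonincreasing on $[B,\infty)$.
\end{prop}

\begin{proof}
$1^\circ$. \emph{A family of envelopes.} Since $h\ge\cM v$ and $K^+<\Kb(\Delta)$, we have $h>v$ somewhere. It follows that $h>\psi$ somewhere. Indeed, otherwise $\psi$ is a majorant of $h$, so $\psi\ge f$, and Proposition \ref{high} gives $h\le v$.

For $s,S>0$ define
\[
C(s)=\max_{x\ge0}\frac{h(x)}{\psi(x+s)},\qquad \phi_s=C(s)\psi(\cdot+s),\qquad F_S=\inf_{0<s\le S}\phi_s.
\]
The ratio is upper semicontinuous and vanishes at infinity. So the contact set $\Lambda_s=\{h=\phi_s\}$ is nonempty and compact. The function $F_S$ is nondecreasing and upper semicontinuous, and $F_S/\psi$ is nonincreasing on $(0,\infty)$ by log-concavity. Hence $F_S$ is continuous. It is excessive and dominates $h$.

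For $s<s'$, log-concavity gives $1\le\psi(x+s')/\psi(x+s)\le q$, where $q=\psi(s')/\psi(s)$. Therefore
\[
C(s')\le C(s)\le qC(s'),\qquad F_{s'}\le F_s\le qF_{s'}.
\]
For $s\le\bar x$ we have $\phi_s'\ge C(\bar x)\psi/y_\infty$, which exceeds $c^-$ outside a fixed bounded interval. For $S\le\bar x$, the supremum defining $\Gamma(F_S)$ can thus be restricted to that interval. It follows that $S\mapsto\Gamma(F_S)$ is continuous on $(0,\bar x]$.

$2^\circ$. \emph{The choice of $S$.} For small $S$ we have $C(S)>1$, and so $\Gamma(F_S)\le I(C(S))\le K^-$. On the other hand, $\Gamma(F_{\bar x})>K^-$. To see this, suppose the contrary. Then $F_{\bar x}$ is a majorant of $h$, so the convex profile $\phi=\phi_{\bar x}$ dominates $f$. If $\phi'(0)\ge c^-$, then $b_\phi=0$, and $h<\phi$ by Proposition \ref{high}. If $\phi'(0)<c^-$, then $\hat\phi'\le c^-$, so $G\le\hat\phi-K^+$, and $h<\phi$ by Proposition \ref{exist}. Both cases contradict $\Lambda_{\bar x}\ne\emptyset$.

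We can therefore fix $S\in(0,\bar x)$ with $\Gamma(F_S)=K^-$. Put
\[
F=F_S,\qquad C=C(S),\qquad a=\max\Lambda_S,\qquad b=b_{\phi_S}.
\]
Now $F$ is a majorant of $h$, so $\phi_s\ge f$ for all $s\in(0,S]$. By Propositions \ref{high} and \ref{interval},
\begin{equation}
\Lambda_s\text{ is an interval contained in }[0,b_{\phi_s}).\label{contact}
\end{equation}
In particular $a<b$.

$3^\circ$. \emph{The call region.} For $s<s'$, the ratio $\phi_s/\phi_{s'}$ is strictly increasing. It is at most $1$ on $\Lambda_s$ and at least $1$ on $\Lambda_{s'}$. Hence $\max\Lambda_s\le\min\Lambda_{s'}$, and $F=\phi_S$ on $[a,\infty)$.

Fix $x\in(0,a]$. Consider the set of $s\in(0,S]$ for which $\Lambda_s$ meets $[x,a]$, and the set for which it meets $[0,x]$. Both are closed in $(0,S]$, by upper semicontinuity of $h$. They cover $(0,S]$, and the first contains $S$. If the second is nonempty, they have a common point $s$, and then $x\in\Lambda_s$ by \eqref{contact}.

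If the second set is empty, then $C(s)\le h(a)/\psi(x)$ for all $s\le S$. As $s\downarrow0$, the functions $\phi_s$ converge to a profile $\phi_0=C(0+)\psi\ge F$. Its contact set $\Lambda_0$ meets $[x,a]$. It also contains $0$, since $0\le h(0)\le\phi_0(0)=0$. Statement \eqref{contact} and the ordering of contact sets hold for $s=0$ by the same arguments. Thus $x\in\Lambda_0$.

In both cases $F(x)=h(x)$. By right-continuity, or directly if $a=0$, we get $F=h$ on $[0,a]$.

$4^\circ$. \emph{The refund band.} For $0<x<a$ choose $s(x)\in[0,S]$ with $x\in\Lambda_{s(x)}$. For $x\ge a$ put $s(x)=S$. Then $s(\cdot)$ is nondecreasing, and $\phi_{s(x)}$ touches $F$ from above at $x$. Let
\[
x^*=\inf\{x>0:x+s(x)\ge\bar x\}\in(0,b].
\]
For $0<x<x^*$ we have $\phi_{s(x)}''(x)<0$. So $F$ minus an affine function has no local minimum in $(0,x^*)$, and $F$ is strictly concave on $[0,x^*]$. For $x^*<x<b$ we have $x+s(x)\ge\bar x$ and $x<b_{\phi_{s(x)}}$, whence $\phi'_{s(x)}(x)<c^-$. The upper right derivative of $F$ is then below $c^-$ as well, so $F(x)-c^-x$ is nonincreasing on $[x^*,b]$.

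Hence there is $B\in[0,x^*]$ such that $F(x)-c^-x$ increases on $[0,B]$, is nonincreasing on $[B,b]$, and increases on $[b,\infty)$. The equation $\Gamma(F)=K^-$ becomes
\[
F(b)=F(B)+c^-(b-B)-K^-.
\]
In particular $B<b$, and therefore $\phi_S'(b)=c^-$.

Let $\hat F=\min\{F,\hat\phi_S\}$. It equals $F$ on $[0,b]$ and has slope $c^-$ afterwards, so it has the stated form. It is excessive, $\Gamma(\hat F)=K^-$, and $\hat F\ge h$ by Proposition \ref{high}. By Proposition \ref{comp} it is the least majorant of $h$. Also $\hat F\ge f\ge v$.

$5^\circ$. It remains to check \eqref{suff}. If $B>a$, then $\phi_S'(B)=c^-$ and $B<b$. Hence $B+S<\bar x$ and $\hat F(B)=c^-y(B+S)<c^-\bar y$. If $0<B\le a$, the line $\hat F(B)+c^-(x-B)$ dominates $\hat F$, and so it dominates $f$ and $G$. By \eqref{ito},
\[
\hat F(B)=h(B)\le e^{-r\Delta}\big(\hat F(B)+c^-\bar\mu\Delta\big).
\]
Thus $\hat F(B)\le c^-\bar\mu\Delta/(e^{r\Delta}-1)<c^-\bar y$.
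\end{proof}

\begin{proof}[Proof of Theorem \ref{qvi} for $\Delta>0$]
Put $f_0=v$, and let $f_{n+1}$ be the least majorant of $\cM f_n$. Proposition \ref{step} applies to $f_0$. If it applies to $f_n$, then $f_{n+1}\ge f_n$. Every majorant of $\cM f_{n+1}$ is then a majorant of $\cM f_n$, and so dominates $f_{n+1}$. Hence the proposition applies to $f_{n+1}$.

The difference $f_1-f_0$ is bounded, since both functions eventually have slope $c^-$. For $n\ge1$, the function $f_n+e^{-r\Delta}\|f_n-f_{n-1}\|_\infty$ is a majorant of $\cM f_n$. Therefore
\[
\|f_{n+1}-f_n\|_\infty\le e^{-r\Delta}\|f_n-f_{n-1}\|_\infty,
\]
and $f_n$ increases uniformly to some $V\in\cK$. The limit is a majorant of $\cM V$. It is the least one, because any majorant of $\cM V$ dominates every $f_n$. Proposition \ref{step} with $f=V$ now gives \eqref{band}.

By the same proposition, $V(x)-c^+x$ increases up to some $A\in[0,B]$ and is nonincreasing afterwards. This proves \eqref{target}. If $A=0$, then $\cG V=V-K^+$. Since $V(a)=C\psi(a+S)>0$, Proposition \ref{exist} would give $\cM V(a)<V(a)$, contrary to \eqref{band}.
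\end{proof}

\subsubsection{The case $K^+\ge\Kb(\Delta)$}

\begin{theor}\label{nocall}
If $K^+\ge\Kb(\Delta)$, then $V=v$ solves the QVI. The threshold $\Kb(\Delta)$ is nonincreasing in $\Delta$. If cession is free, it equals $\Kb(0)$ for every $\Delta$. Otherwise it equals zero for all sufficiently large $\Delta$.
\end{theor}

\begin{proof}
The first claim follows from \eqref{thr} and the construction of $v$. If $\cM_Kv\le v$ for a delay $\Delta$, then the same holds for $\Delta'>\Delta$: condition at time $\Delta'-\Delta$ and use that $v$ is excessive.

If cession is free and $K<\Kb(0)$, the retention $u\equiv0$ gives
\[
\cM_Kv(0)\ge e^{-r\Delta}(\Kb(0)-K)>0=v(0).
\]

Suppose that cession is not free. Then $\max_u[\mu(u)-\lambda\sigma^2u^2/2]<0$ for large $\lambda$. So $\chi(x)=1-e^{-\lambda x}$ satisfies $\cL^u\chi\le-\eta$ on $[0,1]$ for some $\eta>0$ and all $u$. For a free path from $x<1$, let $\rho$ be the earlier of $\tau$ and the first visit to $1$. It\^o's formula gives $\chi(1)P(\rho<\tau)+\eta E\rho\le\lambda x$. Hence, for a constant $M\ge1$ independent of $\Delta$ and of the path,
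\begin{equation}
\Delta\,P_x(\Delta\le\tau)\le E_x[\tau\wedge\Delta]\le M(1+\Delta)x.\label{surv}
\end{equation}
For $x\ge1$ this is trivial. With zero fixed cost, $\cG v(z)\le\Kb(0)+c^+z$. Also $E_xX_{\Delta\wedge\tau}\le x+\bar\mu E_x[\tau\wedge\Delta]$. For $\Delta\ge1$ we obtain $\cM_0v(x)\le M'(1+\Delta)e^{-r\Delta}x$, with $M'$ independent of $\Delta$. For large $\Delta$ this is at most $\psi'(\bar x)x\le v(x)$.
\end{proof}

\section{Verification and the Optimal Control}

\begin{theor}\label{upper}
If $F$ is a majorant of $\cM F$, then $J(x;U)\le F(x)$ for every admissible control $U$.
\end{theor}

\begin{proof}
Put $\tau_0=0$ and $Y_0=x$. Let $Y_n$ be the reserve just after the $n$th settlement, and $Y_n'$ the reserve when that intervention is announced. Conditionally on $\mathcal F_{\tau_{n-1}}$, the reserve follows a free path until $\theta_n$. Since $F$ is excessive,
\begin{equation}
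E[e^{-r\theta_n}F(Y_n');\theta_n\le\tau]\le E[e^{-r\tau_{n-1}}F(Y_{n-1});\tau_{n-1}\le\tau].\label{v1}
\end{equation}
For a refund, $g_n+F(Y_n)\le F(Y_n')$ because $\Gamma(F)\le K^-$. For a call, $g_n+F(Y_n)$ is at most the value of $\cG F$ at the reserve just before settlement. Conditioning on $\mathcal F_{\theta_n}$ and using $\cM F\le F$, we get
\begin{equation}
E[e^{-r\tau_n}(g_n+F(Y_n));\tau_n\le\tau]\le E[e^{-r\theta_n}F(Y_n');\theta_n\le\tau].\label{v2}
\end{equation}
Adding these inequalities gives
\begin{equation}
E\sum_{i\le n,\ \tau_i\le\tau}e^{-r\tau_i}g_i+E[e^{-r\tau_n}F(Y_n);\tau_n\le\tau]\le F(x).\label{v3}
\end{equation}
Drop the second term, which is nonnegative, and let $n\to\infty$ using \eqref{adm}.
\end{proof}

If $K^+<\Kb(\Delta)$, define $U^*$ from Theorem \ref{qvi} by the following rules. They apply whenever no call is pending.
\begin{enumerate}
\item If $a<X<b$, use the retention $u^*(X+S)$.
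\item If $X\ge b$, refund $X-B$.
\item If $X\le a$, announce a call. During collection, use a retention process that attains $\cM V(X)$. At settlement, collect the shortfall of the reserve below $A$, if there is one.
\end{enumerate}
The rules do not require $a<A$. If an intervention leaves the reserve outside $(a,b)$, the next one is announced at once. If $K^+\ge\Kb(\Delta)$, let $U^*$ follow rules 1 and 2 with $S=a=0$ and $(B,b)=(\bar B,\bar b)$, and make no further intervention once the reserve is zero.

\begin{theor}[The verification theorem]\label{main}
Assume \eqref{H}, and let $\Delta\ge0$, $K^\pm>0$ and $0<c^-\le c^+$. Let $V$ be given by Theorem \ref{qvi} if $K^+<\Kb(\Delta)$, and let $V=v$ otherwise. Then $U^*$ is admissible and
\[
J(x;U^*)=V(x)=V_\Delta(x),\qquad x\ge0.
\]
If cession is free, $U^*$ can be chosen with $\tau=\infty$ almost surely. It is then also optimal among the controls that avoid ruin.
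\end{theor}

\begin{proof}
The control is constructed by concatenating the feedback solutions and the maximizers of Proposition \ref{exist}. A call with $\Delta>0$ lasts for time $\Delta$. Any other intervention leaves the reserve at $A$ or $B$. From there, either the feedback process must first leave $(a,b)$, or a call of positive duration begins, or interventions cease. Hence
\[
E[e^{-r\tau_{n+2}};\tau_{n+2}\le\tau]\le q\,E[e^{-r\tau_n};\tau_n\le\tau]
\]
for a constant $q<1$. Calls have size at most $A$, and the $n$th intervention, if it is a refund, has size at most $b\vee Y_{n-1}$. For $n\ge1$, $Y_n$ exceeds $b$ by at most the positive part of the increment over one collection period, whose conditional mean is bounded. This proves \eqref{adm}. Since $V$ has linear growth, it also shows that the second term of \eqref{v3}, with $F=V$, tends to zero.

Under rule 1, $e^{-rt}V(X_t)$ is a bounded martingale, so \eqref{v1} is an equality. In the case without calls we also use $v(0)=0$ here. By \eqref{band} and \eqref{target}, or the formula for $v$ above $\bar b$, inequality \eqref{v2} is an equality too. Thus $J(x;U^*)=V(x)$, and Theorem \ref{upper} gives optimality.

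Now let cession be free. In the case without calls, set $u=0$ once the reserve is zero. In the case with calls, ruin can occur only during collection. The function $v$ is excessive and vanishes only at zero. So a free path that visits zero and survives to the settlement date is almost surely at zero on that date. After a visit to zero, the payoff at settlement is therefore at most $\cG V(0)$, which is positive. Setting $u=0$ until settlement secures this payoff and avoids ruin.
\end{proof}

\begin{remar}\rm
For $\Delta=0$ and $\mu(u)=\bar\mu u$ on $[0,1]$, the last assertion has an elementary explanation. The feedback $u^*$ is then linear near zero, as in \cite{CCTZ}. Without calls, a small positive reserve moves as a geometric Brownian motion and never reaches zero. So the regime $K^+>\Kb(0)$, which is interpreted in \cite{LTY} as leading to bankruptcy, in fact produces no ruin from a positive reserve.
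\end{remar}

We next locate the four levels.

\begin{prop}
Let $\Delta>0$ and $K^+<\Kb(\Delta)$.
\begin{enumerate}
\item[(i)] If cession is not free, or if $\mu(u)=\bar\mu u$ on $[0,1]$, then $a>0$.
\item[(ii)] If $c^+(\bar\mu\Delta+\sigma\sqrt\Delta)<K^+$, then $a<A$, $C=1$ and $(A,B,b)=(\bar A-S,\bar B-S,\bar b-S)$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $G=\cG V$ and $h=\cM V$.

(i) If cession is not free, \eqref{surv} gives $h(0)=0<C\psi(S)$, so $a>0$. Let $\mu(u)=\bar\mu u$ on $[0,1]$. The preceding proof shows that $h(0)=e^{-r\Delta}G(0)$. From a small $x>0$, use $u=\lambda X$ until $X$ reaches $A\wedge\lambda^{-1}$, and $u=0$ afterwards. Since $G$ has slope $c^+$ on $[0,A]$, Fatou's lemma gives
\[
\liminf_{x\downarrow0}\frac{h(x)-h(0)}{x}\ge c^+e^{(\lambda\bar\mu-r)\Delta}.
\]
As $\lambda$ is arbitrary, a profile with $S>0$ cannot touch $h$ from above at zero.

(ii) We have $V(a)=h(a)\le G(a)+c^+(\bar\mu\Delta+\sigma\sqrt\Delta)<G(a)+K^+$. By \eqref{target}, $a<A$. Hence $C\psi'$ equals $c^+$ at $A+S$ and $c^-$ at $B+S$ and $b+S$. The last line of \eqref{band} gives $I(C)=K^-$. So $C=1$, and the three levels are as stated.
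\end{proof}

To first order, a short delay has the same effect as removing an explicit amount $\delta_\Delta$ from the reserve.

\begin{theor}\label{short}
Let $K^+<\Kb(0)$, and define $S_0$ by \eqref{S0}. Put
\[
\delta_\Delta=\begin{cases}
\sigma u_0\sqrt{\Delta\log(1/\Delta)},&u_0>0,\\[4pt]
\dfrac{r\,v(S_0)-\mu(0)\,v'(S_0)}{v'(S_0)-c^+}\;\Delta,&u_0=0.
\end{cases}
\]
Then, for every $x>0$,
\[
\lim_{\Delta\downarrow0}\frac{V_0(x)-V_\Delta(x)}{\delta_\Delta}=V_0'(x).
\]
\end{theor}

\begin{proof}
Write $v_0=v(S_0)$ and $p=v'(S_0)>c^+$. If $u_0=0$, write $m=-\mu(0)\ge0$. Fix $\eps\in(0,1)$, and let $\Delta$ be small. For $\delta=(1\pm\eps)\delta_\Delta$, put $f=v(\cdot+S_0-\delta)$ and $G=\cG f$. By \eqref{S0},
\[
0<G(x)\le v_0+c^+(x-\delta),
\]
with equality on the right for $x\le\bar A-S_0$. Also, uniformly for $x=O(\delta_\Delta)$,
\[
f(x)=v_0+p(x-\delta)+o(\delta_\Delta).
\]

$1^\circ$. \emph{Lower bound.} Take $\delta=(1+\eps)\delta_\Delta$. If $u_0>0$, start at $x_0=\delta_\Delta$ and use $u\equiv u_0$. By the reflection principle, the probability of ruin before $\Delta$ is $O(\sqrt\Delta)$. Hence $\cM f(x_0)\ge G(x_0)-O(\sqrt\Delta)$. If $u_0=0$, start at $x_0=m\Delta$ and use $u\equiv0$. This gives $\cM f(x_0)\ge e^{-r\Delta}(v_0-c^+\delta)$. In both cases,
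\[
\cM f(x_0)-f(x_0)\ge(p-c^+)\eps\delta_\Delta+o(\delta_\Delta)>0.
\]

Let $d=\sup_{x\ge x_0}(f-V_\Delta)^+$, which is finite because $V_\Delta\ge v$. The optimal target in $\cG f$ always lies above $x_0$, so $\cG V_\Delta\ge G-d$. Therefore
\[
V_\Delta(x_0)\ge\cM V_\Delta(x_0)\ge f(x_0)-e^{-r\Delta}d.
\]
Proposition \ref{comp}, with $a=x_0$ and $H=V_\Delta+e^{-r\Delta}d$, gives $d\le e^{-r\Delta}d$. Thus $V_\Delta\ge f$ on $[x_0,\infty)$.

$2^\circ$. \emph{Upper bound.} Take $\delta=(1-\eps)\delta_\Delta$. We show that $\cM f\le f$, so that $V_\Delta\le f$ by Theorem \ref{upper}. The derivative $G'$ is bounded and Lipschitz, uniformly in $\Delta$. So $\cM f\le G+O(\Delta)$ by \eqref{ito}. The difference $f-G$ is nondecreasing, and it vanishes at $\delta$ with slope $p-c^+$. Hence $\cM f\le f$ on $[\delta+M\Delta,\infty)$ for some constant $M$.

Let $x\le\delta+M\Delta$, and suppose that some free path from $x$ earns more than $f(x)$ in the definition of $\cM f$. With $\pi=P(\tau<\Delta)$, this implies
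\begin{equation}
f(x)<e^{-r\Delta}\big[(v_0-c^+\delta)(1-\pi)+c^+EX_{\Delta\wedge\tau}\big].\label{beat}
\end{equation}
The estimates that follow are uniform in $x$ and in the path. Since $EX_{\Delta\wedge\tau}\le x+\bar\mu\Delta$, inequality \eqref{beat} forces $\pi=O(\delta_\Delta)$.

Write the martingale part of $X$ as a Brownian motion run with the clock $\sigma^2\int_0^tu^2ds$. Let $T$ be the first time this Brownian motion falls below $-(x+\bar\mu\Delta)$. Since $X\ge0$ up to $\tau$,
\[
\sigma^2\int_0^{\Delta\wedge\tau}u^2ds\le T\wedge\sigma^2\Delta.
\]
If $u_0>0$, the reflection principle gives
\[
\pi\ge P(T<\sigma^2u_0^2\Delta)\ge\Delta^{(1-\eps)^2/2+o(1)}.
\]
This contradicts $\pi=O(\delta_\Delta)$.

If $u_0=0$, the reflection principle gives $E[T\wedge\sigma^2\Delta]=O(\Delta^{3/2})$. For each $\eta>0$ there is $M_\eta$ with $\mu(u)\le-m+\eta+M_\eta u^2$. Together with $\pi=O(\Delta)$, this yields
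\[
0\le EX_{\Delta\wedge\tau}\le x-m\Delta+o(\Delta).
\]
Substituting in \eqref{beat}, we obtain
\[
0<(p-c^+)\big[\delta-\delta_\Delta-(x-m\Delta)\big]+o(\Delta)\le-(p-c^+)\eps\delta_\Delta+o(\Delta),
\]
which is impossible for small $\Delta$.

$3^\circ$. For fixed $x>0$ and small $\Delta$, we have shown that
\[
V_0\big(x-(1+\eps)\delta_\Delta\big)\le V_\Delta(x)\le V_0\big(x-(1-\eps)\delta_\Delta\big).
\]
Since $V_0=v(\cdot+S_0)$ is differentiable and $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusions}

Under assumption \eqref{H}, the band structure found by Liu, Taksar and Yuan persists for every fixed collection period. Their rule of calling only at zero does not. In their own model, any positive delay moves the call level above zero, although it leaves the set of fixed costs for which calls are worthwhile unchanged.

The cost of a delay depends on how much risk the insurer can shed while it waits. If it can cede everything, a short delay costs an amount proportional to $\Delta$. If it must keep some risk, it needs a safety margin, and the cost has the larger order $\sqrt{\Delta\log(1/\Delta)}$. Unless cession is free, a sufficiently long delay makes calls useless however small their fixed cost is.

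Proposition \ref{interval} uses the continuity of the reserve during collection and the fact that the payoff at settlement depends only on the reserve at that date. It therefore does not cover refunds during collection, claims modeled by jumps, or calls whose amount is fixed at announcement. We do not know whether a single band remains optimal in those models.

\end{document}
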